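\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rt}{\tilde{R}}
\newcommand{\Rh}{\hat{R}}
\newcommand{\gh}{\hat{\mathtt{g}}}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
\newcommand{\sk}[1]{[#1]_{\times}}
\newcommand{\av}[1]{\langle #1\rangle_{T}}
\newcommand{\mean}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\amin}{\underline{\alpha}}
\newcommand{\amax}{\overline{\alpha}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}

\begin{document}
\title{GPS-denied Navigation: When Does a Nonlinear Stochastic Observer Forget Its Initialization?}
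\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two copies of a navigation observer that process the same data should eventually agree. Mean-square error bounds do not guarantee this. This paper studies the question for Hashim's adaptive stochastic observer on $\mathbb{SE}_2(3)$, assuming exact measurements of non-collinear landmarks, nondegenerate white IMU noise, bounded deterministic motion, and translational gains that satisfy a Hurwitz condition. Under sufficiently weak noise of bounded anisotropy, any two runs merge exponentially with probability one. However, every tuning admits four landmarks and a very strong noise for which runs with different initial attitudes almost surely never merge. With a constant scalar attitude gain in place of the adaptive one, runs merge at every noise level, even if the covariance is anisotropic and time-varying. Their attitude merging rate is determined up to constants that depend only on anisotropy, and exactly in the isotropic case.
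\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{vehicle} without GPS has to start its navigation algorithm from a guess, and the influence of that guess ought to fade as measurements accumulate. For noise-free measurements this is well understood. Complementary filters on $\SO$ converge almost globally \cite{mahony}, topology rules out global asymptotic stability for continuous designs on the group \cite{bhat}, and hybrid observers recover it by switching \cite{wang1}. The noise of a low-cost inertial measurement unit (IMU) has motivated stochastic filters whose gain adapts to an unknown covariance \cite{hashim2018}. Hashim \cite{hashim} developed such an observer on $\mathbb{SE}_2(3)$ for attitude, position, linear velocity, and gravity, with mean-square ultimate boundedness as the stability criterion.

Under noise the estimation error does not vanish, but the difference between two runs on the same data still can. The closest earlier result is due to Barrau and Bonnabel \cite{barrau}, who proved that the \emph{distribution} of the error forgets its initialization when the gain is fixed and the error process is time-homogeneous. That result does not compare individual runs. Merging of runs is known as synchronization by noise, and has been studied for time-homogeneous systems \cite{fgs,engel} and for identically distributed random matrices \cite{gr,drogin}. Non-stationary results cover norm growth \cite{gk} and singular value gaps under noise that is nondegenerate in the matrix entries \cite{bdq}. Navigation fits neither setting: gyroscope noise only rotates the estimate, and its covariance in the inertial frame changes as the vehicle turns.

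This paper asks whether the observer of \cite{hashim} forgets its initialization along individual noise paths. Under Assumptions \ref{as:1} and \ref{as:2} and the gain condition of Lemma \ref{lem:trans}, we show that 1) it does so under weak noise of bounded anisotropy, with no excluded initial attitude; 2) for every tuning, it fails to do so for some landmarks and some very strong noise; and 3) its fixed-gain counterpart does so at every noise level, with an explicit attitude rate of optimal order for bounded anisotropy. The failure in 2) comes from the exponential weight in the adaptation law, which can turn an almost isotropic landmark set into a highly anisotropic gain.

Section \ref{sec:prob} sets up the problem and reduces it to attitude. Sections \ref{sec:adapt} and \ref{sec:fixed} treat the adaptive and the fixed-gain observer. Section \ref{sec:closed} gives closed-form results, and Section \ref{sec:conc} concludes.

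\section{Problem Formulation}\label{sec:prob}

\subsection{Preliminaries}

The standard basis of $\mathbb{R}^3$ is $e_1,e_2,e_3$, the identity matrix is $\I$, and $\sk{x}y=x\times y$. The map $\Ups$ is defined by $\sk{\Ups(A)}=\frac12(A-A^\top)$. Recall that
\begin{align}
\Tr(A\sk{x})&=-2\Ups(A)^\top x,\nonumber\\
\sk{x}A+A^\top\sk{x}&=\sk{(\Tr(A)\I-A)x}.\label{eq:id}
\end{align}
Distance on $\SO$ is the rotation angle. Integrals over $\SO$ and $\mathbb{S}^2$ use the uniform probability measures. We write $\av{\varphi}=\frac1T\int_0^T\varphi\,dt$. The strong law for martingales gives the following \emph{drift principle}: if an It\^o process and its diffusion coefficient are bounded, then the time average of its drift tends to zero almost surely (a.s.).

\subsection{Measurements and Dynamics}

Attitude, position, and linear velocity obey
\[
\dot R=R\sk{\Omega},\qquad \dot P=V,\qquad \dot V=Ra+\mathtt{g}.
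\]
Fixed landmarks $p_i$ with weights $s_i>0$ are measured as $y_i=R^\top(p_i-P)$, without noise, as in the analysis of \cite{hashim}. Let $p_c$ and $y_c$ be their weighted means, and let $M=\sum_i s_i(p_i-p_c)(p_i-p_c)^\top$. The IMU supplies
\[
\Omega_m dt=\Omega\,dt+\mathcal{Q}\,d\beta_\Omega,\qquad a_m dt=a\,dt+\mathcal{Q}\,d\beta_a,
\]
where $\beta_\Omega,\beta_a$ are independent standard Brownian motions. Equations driven by these signals are read in the Stratonovich sense, which keeps the estimate on the group.

\begin{assum}\label{as:1}
At least three landmarks are non-collinear.
\end{assum}

\begin{assum}\label{as:2}
$\Omega$, $a$, and the diagonal matrix $\mathcal{Q}$ are continuous and deterministic, $P$ and $a$ are bounded, and $\smin\I\le\mathcal{Q}^2(t)\le\smax\I$ for constants $0<\smin\le\smax$.
\end{assum}

\subsection{Observers, Error, and Forgetting}

Put $\Rt=R\Rh^\top$. The quantities
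\[
E=\tfrac14\Tr(M(\I-\Rt)),\qquad u=\Rh^\top\Ups(M\Rt),
\]
and $\tilde y=p_c-\Rh y_c-\hat P$ are computable from the measurements. In components, the observer of \cite{hashim} is
\begin{equation}\label{eq:obs}
\begin{cases}
\dot{\Rh}=\Rh\sk{\Omega_m}-\sk{w_\Omega}\Rh\\
\dot{\hat P}=\hat V-\sk{w_\Omega}(\hat P-p_c)+k_v\tilde y\\
\dot{\hat V}=\Rh a_m+\gh-\sk{w_\Omega}\hat V+k_a\tilde y\\
\dot{\gh}=-\sk{w_\Omega}\gh+k_g\tilde y
\end{cases}
\end{equation}
with the \emph{adaptive} correction
\begin{equation}\label{eq:adapt}
\begin{cases}
w_\Omega=-\Rh\big(k_w(E+1)\I+\frac{E+2}{4(E+1)}\diag(\hat\sigma)\big)u\\
\dot{\hat\sigma}_i=\gamma_\sigma\big(\frac{E+2}{8}e^{E}u_i^2-k_\sigma\hat\sigma_i\big),\quad i=1,2,3.
\end{cases}
\end{equation}
All gains are positive. If gravity is known, $\gh=\mathtt{g}$ replaces the last line of \eqref{eq:obs}. We also consider the \emph{fixed-gain} correction of \cite{mahony},
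\begin{equation}\label{eq:fixed}
w_\Omega=-k_w\Ups(M\Rt).
\end{equation}
In both cases
\begin{equation}\label{eq:err}
d\Rt=\Rt\sk{w_\Omega}dt-\sk{R\mathcal{Q}\circ d\beta_\Omega}\Rt .
\end{equation}
Let $B=\frac{k_w}{2}M$ have eigenvalues $0\le b_1\le b_2\le b_3$, and define
\begin{gather*}
\amin=b_1+b_2>0,\qquad \amax=b_2+b_3,\qquad \rho=\frac{\amax\,\smax}{\amin\,\smin},\\
\Sigma=R\mathcal{Q}^2R^\top,\qquad U=\Tr(B(\I-\Rt)).
\end{gather*}

A \emph{run} is a solution with a deterministic initial condition. A prime marks a second run driven by the same measurements, and $\theta$ is the angle between $\Rh$ and $\Rh'$. The \emph{attitude subsystem} is $(\Rh,\hat\sigma)$ for \eqref{eq:adapt} and $\Rh$ for \eqref{eq:fixed}.

\begin{defn}
A system \emph{forgets at rate} $\lambda>0$ if, for every pair of runs, the distance $\varrho$ between their states satisfies $\limsup_{t\to\infty}t^{-1}\log\varrho(t)\le-\lambda$ a.s.
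\end{defn}

Every initial attitude is allowed, including the set $\{\Tr\Rt=-1\}$ excluded in \cite{hashim}. This is compatible with \cite{bhat}, since the exceptional null event may depend on the pair.

The first lemma uses the decoupling of translation from attitude about the landmark center, which is known from \cite{wang1,wang2}.

\begin{lem}\label{lem:trans}
Let $-\lambda_p$ be the largest real part of a root of $z^3+k_vz^2+k_az+k_g$, or of $z^2+k_vz+k_a$ if gravity is known. If $\lambda_p>0$ and the attitude subsystem forgets at rate $\lambda$, then the full observer forgets at rate $\min\{\lambda,\lambda_p\}$. For unknown gravity, $\lambda_p>0$ is equivalent to $k_vk_a>k_g$ and is necessary for forgetting.
\end{lem}

\begin{proof}
Let $\dot G=G\sk{\Omega_m}$, $G(0)=\I$, and $Z=G\Rh^\top$, so that $\dot Z=Z\sk{w_\Omega}$. The variables $x_1=Z(\hat P-p_c)$, $x_2=Z\hat V$, $x_3=Z\gh$ satisfy
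\begin{align*}
\dot x_1&=x_2-k_v(x_1+Gy_c),\\
\dot x_2&=x_3+Ga_m-k_a(x_1+Gy_c),\\
\dot x_3&=-k_g(x_1+Gy_c).
\end{align*}
This linear system has the roots of the cubic as its poles. Its input is common to all runs, and is a bounded signal plus white noise of bounded intensity. If $\lambda_p>0$, differences decay at rate $\lambda_p$ and $\sup_n\Ex\sup_{[n,n+1]}\|x_i\|^2<\infty$. Hence $x_i=O(t)$ a.s.\ by the Borel--Cantelli lemma. The claim follows from $\|Z^\top x_i-Z'^\top x_i'\|\le\|x_i-x_i'\|+\theta\|x_i\|$.

If $\lambda_p\le0$, take two runs with the same attitude subsystem that differ by a nondecaying mode. The gain inequality is the Routh--Hurwitz criterion. For known gravity, drop the third equation and regard $x_3=Z\mathtt{g}$ as a bounded input with $\|x_3-x_3'\|\le\theta\|\mathtt{g}\|$.
\end{proof}

\begin{lem}\label{lem:occ}
Let $w_\Omega=-\varkappa k_w\Ups(M\Rt)+w_1$, where $\varkappa\ge1$ and $w_1$ are bounded adapted processes. Then, from every initial attitude, a.s.
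\[
\limsup_{T\to\infty}\av{U}\le\tfrac32\smax\sqrt\rho+\sqrt{8\amax/\smin}\,\limsup_{T\to\infty}\av{\|w_1\|}.
\]
\end{lem}

\begin{proof}
Let $(q_0,q)$ be a continuous unit quaternion of $\Rt$. Put $l_0=\sqrt{\smin/(8\amax)}$ and $l_1=\sqrt{\smax/(2\amin)}=2\sqrt\rho\,l_0$. Let $\varphi$ be even, with derivative $\varphi_x=\min\{x/l_0,1,l_1/x\}$ for $x>0$. This derivative is Lipschitz, so It\^o's formula applies. By \eqref{eq:q0}, the drift of $\varphi(q_0)$ is at least
\[
\big(\tfrac12Uq_0\varphi_x+\tfrac18\varphi_{xx}\,q^\top\Sigma q\big)-\tfrac38\smax l_1-\tfrac12\|w_1\|.
\]
By \eqref{eq:Uq}, $4l_0^2U\le q^\top\Sigma q\le l_1^2U$. For $|q_0|<l_0$, the second term in parentheses is at least $l_0U/2$ and the first is nonnegative. For $l_0\le|q_0|\le l_1$, the first is at least $l_0U/2$ and the second vanishes. For $|q_0|>l_1$, their sum is at least $3l_1U/8\ge l_0U/2$. The drift principle completes the proof.
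\end{proof}

\section{Adaptive Stochastic Navigation Observer}\label{sec:adapt}

\subsection{Forgetting under Weak Noise}

\begin{thm}\label{thm:weak}
Consider \eqref{eq:obs} with \eqref{eq:adapt} under Assumptions \ref{as:1} and \ref{as:2}, and put $\varepsilon=\smax^2/\smin$. There are $\varepsilon_0,C>0$, depending only on $M,k_w,k_\sigma,\gamma_\sigma$, such that for $\varepsilon\le\varepsilon_0$ the attitude subsystem forgets at rate
\[
\min\{\amin,k_\sigma\gamma_\sigma\}-C\varepsilon^{1/4}>0 .
\]
\end{thm}

\begin{proof}
Assume $\varepsilon\le1$, and note that $\smax\le\varepsilon$. Apart from the decaying term $e^{-k_\sigma\gamma_\sigma t}\hat\sigma_i(0)$, each $\hat\sigma_i$ is nonnegative and at most $C$. The drift of $E$ is therefore
\[
\tfrac12\Ups(M\Rt)^\top w_\Omega+O(\smax)\le-\tfrac{k_w}{2}\|u\|^2+C\smax+o(1).
\]
The drift principle gives $\limsup\av{\|u\|^2}\le C\smax$, and then \eqref{eq:adapt} gives $\limsup\av{\|\hat\sigma\|}\le C\smax$. Lemma \ref{lem:occ}, with $\varkappa=E+1$ and $\|w_1\|\le C\|\hat\sigma\|$, yields $\limsup\av{U}\le C\sqrt\varepsilon$. Thus the distance $\varrho_0$ from $(\Rt,\hat\sigma)$ to $(\I,0)$ satisfies $\limsup\av{\varrho_0}\le C\varepsilon^{1/4}$.

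The noise in \eqref{eq:err} acts by isometries, so only the drift changes the distance $\varrho$ between two runs in $\SO\times\mathbb{R}^3$. The drift is smooth and depends on time only through $R\in\SO$. It vanishes at $(\I,0)$, where its Jacobian is block diagonal with blocks $B-\Tr(B)\I$ and $-k_\sigma\gamma_\sigma\I$. For almost all large $t$ it follows that
\[
\tfrac{d}{dt}\log\varrho\le-\min\{\amin,k_\sigma\gamma_\sigma\}+C(\varrho_0+\varrho_0').
\]
Indeed, when both runs are near $(\I,0)$ this is the first variation formula along the joining geodesic. Otherwise it follows from the Lipschitz bound on the drift. Averaging over time proves the theorem.
\end{proof}

\subsection{Failure of Forgetting for Every Tuning}

\begin{thm}\label{thm:fail}
There is an absolute constant $\theta_0>0$ with the following property. For any positive gains in \eqref{eq:obs} and \eqref{eq:adapt}, there are four non-coplanar landmarks and a number $\sigma>0$ such that, for a vehicle at rest and $\mathcal{Q}^2=\sigma\diag(9,1,1)$, any two runs with different $(\Rh(0),\hat\sigma(0))$ satisfy
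\[
\liminf_{T\to\infty}\av{\theta}\ge\theta_0\qquad\text{a.s.}
\]
\end{thm}

The proof uses perturbed test functions \cite{psv}. The correction splits into a contracting gradient part and a volume-preserving part that separates runs. The same competition governs isotropic Brownian flows \cite{lejan}.

\begin{proof}
Take $R\equiv\I$ and write $Y=\Rh$. Use unit weights and the four landmarks $\frac{\sqrt m}{2}(\pm\sqrt{1-\epsilon},\pm1,\pm1)$ having an even number of minus signs. Then $M=m\diag(1-\epsilon,1,1)$ and $u=\Ups(Y^\top M)$. We fix a small $\epsilon>0$ and then let $m$ be large. In this proof $C$ denotes absolute constants, $o_m$ denotes terms with a deterministic bound that vanishes as $m\to\infty$, and $o_T$ denotes terms that vanish a.s.\ as $T\to\infty$.

\emph{Step 1: The mean adaptive gain.} Let $L_i$ be differentiation along $Y\sk{e_i}$, so that $u_i=-2L_iE$. Define
\[
\sigma_i^*=\frac{1}{8k_\sigma}\int(E+2)e^Eu_i^2\,dY .
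\]
By \eqref{eq:Uq}, $E$ has the unique maximizer $Y_*=\diag(1,-1,-1)$. At $Y=Y_*\exp\sk{x}$, with $H=\diag(1,\epsilon/2,\epsilon/2)$,
\begin{align*}
E/m&=1-\tfrac14x^\top Hx+O(\|x\|^3),\\
u/m&=Hx+O(\|x\|^2).
\end{align*}
Laplace's method gives $\sigma_i^*\sim c_*H_{ii}\sqrt m\,e^m$, where $c_*>0$ depends only on $\epsilon$ and $k_\sigma$. Hence $r^*=\sigma^*/\sigma_1^*\to(1,\epsilon/2,\epsilon/2)$.

Put $r=\hat\sigma/\sigma_1^*$, $\omega=m\sigma_1^*/8$, $\nu=e^{m/2}$, and choose $\sigma=\omega\nu$. In the time variable $\omega t$, the attitude subsystem becomes
\begin{align*}
dY&=Y\sk{F(Y,r)dt+\sqrt\nu\diag(3,1,1)\circ d\beta},\\
\dot r&=\gamma(h(Y)-r),\\
F&=\frac{k_w(E+1)}{\omega}u+\frac{E+2}{E+1}\diag(r)\frac{2u}{m}.
\end{align*}
Here $h_i=(E+2)e^Eu_i^2/(8k_\sigma\sigma_1^*)$, $\int h\,dY=r^*$, and $\gamma=k_\sigma\gamma_\sigma/\omega=o(e^{-m})$. Every derivative of $h$ and of the coefficients of the affine map $r\mapsto F$ is bounded polynomially in $m$.

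Let $\epsilon_m$ be the Sobolev $H^1(\SO)$ distance between the coefficients of $F$ and those of $F^\infty=2\diag(r)\Ups(Y^\top)$. Then
\begin{equation}\label{eq:H1}
\epsilon_m\le C\epsilon+o_m .
\end{equation}
Indeed, the first term of $F$ is exponentially small. Moreover, $E\ge0$ has Hessian $O(m)$, so $\|u\|^2\le CmE$. Thus $u/(m(E+1))$ and its gradient are at most $C/(E+1)$, and they tend to zero in $L^2$ by dominated convergence.

Finally, $w=YF$ satisfies $w(JYJ,r)=Jw(Y,r)$ for every diagonal $J\in\SO$. Therefore
\begin{equation}\label{eq:mean0}
\int w(Y,r)\,dY=0 .
\end{equation}

\emph{Step 2: Averaging.} For two runs, let $D=Y'Y^\top=\exp\sk{\zeta}$ with $\|\zeta\|=\theta$, let $\eta=r'-r$, and put $x=(\zeta,\eta)$. The noise cancels in
\begin{equation}\label{eq:D}
\dot D=\sk{w(DY,r+\eta)}D-D\sk{w(Y,r)} .
\end{equation}
The generator of $(Y,r,D,\eta)$ is $\nu\mathcal{L}_0+\mathcal{D}+\gamma\mathcal{A}$. Here $\mathcal{L}_0=\frac12\sum c_iL_i^2$ with $c=(9,1,1)$ acts on $Y$, the vector field $\mathcal{D}$ is the drift of $(Y,D)$, and $\gamma\mathcal{A}$ is the drift of $(r,\eta)$. The $x$-components of both fields vanish at $x=0$, so $x(t)\ne0$ for all $t$.

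Write $\overline\varphi=\int\varphi\,dY$ and $\mathcal{G}\varphi=(-\mathcal{L}_0)^{-1}(\varphi-\overline\varphi)$, with the other variables fixed. Since $\mathcal{L}_0$ is elliptic and left-invariant, $\mathcal{G}$ is convolution with an integrable kernel. It is thus bounded on $L^2$ and on every $C^k$. Fix a function $\ell(x)$, smooth for $x\ne0$, that equals $\log\|x\|$ for $\|x\|\le1$ and is constant for $\|x\|\ge2$.

After a finite time, $\|r\|,\|r'\|\le1+\max\|h\|$. Call a function \emph{tame} if, on this region, each derivative of order $k\ge0$ in $x$ and of any order in $(Y,r)$ is bounded by $\|x\|^{-k}$ times a polynomial in $m$. The functions $\mathcal{D}\ell$ and $\mathcal{A}\ell$ are tame and supported in $\|x\|\le2$, and $\mathcal{D},\mathcal{A},\mathcal{G}$ preserve these properties. For such $\varphi$, and for tame functions of $(Y,r)$ alone, the drift principle applied to $\mathcal{G}\varphi$ gives
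\begin{equation}\label{eq:avg}
\av{\varphi}=\av{\overline\varphi}+\nu^{-1}\av{(\mathcal{D}+\gamma\mathcal{A})\mathcal{G}\varphi}+o_T .
\end{equation}
Both $\nu^{-1}$ and $\gamma\nu$ are exponentially small in $m$, and $\overline{\mathcal{D}\ell}=0$ by \eqref{eq:mean0} and \eqref{eq:D}. Applying \eqref{eq:avg} to $\mathcal{D}\ell$ and then to $\mathcal{DGD}\ell$ yields
\begin{equation}\label{eq:growth}
\nu\,\frac{\ell(x(T))-\ell(x(0))}{T}=\av{\Gamma}+o_m+o_T,
\end{equation}
where $\Gamma=\overline{\mathcal{DGD}\ell}$. Averaging the derivative of $\|r-r^*\|^2$ and using \eqref{eq:avg} also gives
\begin{align}
\av{\|r-r^*\|^2}&=\av{(r-r^*)^\top(h-r^*)}+o_T\nonumber\\
&=o_m+o_T,\label{eq:r}
\end{align}
and the same holds for $r'$.

Let $W$ be the $x$-component of $\mathcal{D}$ and put $\varphi_1=\nabla\ell^\top\mathcal{G}W$. Integration by parts in $Y$ gives
\[
\Gamma=\int\big(W^\top\partial_x\varphi_1-\varphi_1\textstyle\sum_iL_iF_i\big)\,dY .
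\]
For $\|x\|\le2$, the $L^2$ norms of $W/\|x\|$ and $\partial_xW$ are at most $C\|(F,\partial_rF)\|_{H^1}$ by \eqref{eq:D}. Also $\|\nabla^k\ell\|\le C\|x\|^{-k}$ for $k=1,2$. Hence $\Gamma$ is a quadratic form in $(F,\partial_rF)$ that is bounded on $H^1$, uniformly in $x$. Consequently
\begin{equation}\label{eq:pert}
\Gamma\ge\Gamma_0-C\big(\epsilon_m+\|x\|+\|r-e_1\|+\|r-e_1\|^2\big),
\end{equation}
where $\Gamma_0$ is computed with $F^\infty$, $r=e_1$, $\ell=\log\|x\|$, and \eqref{eq:D} linearized in $x$. It depends only on $x/\|x\|$.

\emph{Step 3: Positivity of $\Gamma_0$.} Let $Y_i$ be the columns of $Y$. For cyclic $(i,j,k)$ put
\[
S_k^\pm=Y_jY_i^\top\pm Y_iY_j^\top,\qquad \mu_k^\pm(r)=\tfrac12(r_j\mp r_i).
\]
Then $YF^\infty=\sum_{k,\pm}\mu_k^\pm(r)S_k^\pm e_k$ and $\mathcal{L}_0S_k^\pm=-\kappa_k^\pm S_k^\pm$, with
\[
\kappa_k^-=\tfrac12(c_i+c_j),\qquad \kappa_k^+=\tfrac12(c_i+c_j+4c_k).
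\]
Accordingly, the linearized field $\mathcal{D}$ is a sum of six fields $\mathcal{D}_k^\pm$. Dropping indices, each has the form
\[
\dot Y=\mu\sk{Se}Y,\qquad \dot\zeta=Sd,\qquad\dot\eta=0,
\]
where $e=e_k$, $n=e\times\zeta$, $\mu=\mu_k^\pm(r)$, $\tilde\mu=\mu_k^\pm(\eta)$, and $d=\mu n+\tilde\mu e$. Thus $\mathcal{D}_k^\pm\ell=\zeta^\top Sd/\|x\|^2$. A second differentiation gives expressions bilinear in two of the matrices $S$. Entries of different matrices $S$ are orthogonal in $L^2$, by the symmetries $Y\mapsto YJ$ when the indices $k$ differ and by $\kappa_k^+\ne\kappa_k^-$ otherwise. Therefore
\[
\Gamma_0=\textstyle\sum_{k,\pm}\overline{(\mathcal{D}_k^\pm)^2\ell}\,/\kappa_k^\pm .
\]
At $\|x\|=1$,
\begin{align}
(\mathcal{D}_k^\pm)^2\ell={}&\|Sd\|^2+\mu\,\zeta^\top S(e\times Sd)\nonumber\\
&+\mu\,\zeta^\top(\sk{Se}S-S\sk{Se})d-2(\zeta^\top Sd)^2.\label{eq:four}
\end{align}
The matrix $S^-$ is antisymmetric, $S^+$ is symmetric and traceless, and both have squared Frobenius norm $2$. Rotation invariance then gives, for all vectors $\mathbf a,\mathbf b$,
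\begin{align*}
\overline{S^-\mathbf a(S^-\mathbf b)^\top}&=\tfrac13(\mathbf a^\top\mathbf b\,\I-\mathbf b\mathbf a^\top),\\
\overline{S^+\mathbf a(S^+\mathbf b)^\top}&=\tfrac15(\mathbf a^\top\mathbf b\,\I+\mathbf b\mathbf a^\top-\tfrac23\mathbf a\mathbf b^\top).
\end{align*}
In particular, $\overline{S^\pm\mathbf a\times S^\pm\mathbf b}=\mp\frac13\mathbf a\times\mathbf b$. For both signs, the first two terms of \eqref{eq:four} average to $\frac23\|d\|^2+\frac13\mu^2\|n\|^2$. The last two average to
\begin{align*}
&-\tfrac23\mu^2\|n\|^2-\tfrac23\|d\|^2\|\zeta\|^2+\tfrac23(\zeta^\top d)^2&&\text{for }S^-,\\
&-\tfrac25\|d\|^2\|\zeta\|^2-\tfrac2{15}(\zeta^\top d)^2&&\text{for }S^+.
\end{align*}
Since $\|d\|^2=\mu^2\|n\|^2+\tilde\mu^2$ and $|\zeta^\top d|\le|\tilde\mu|$,
\begin{equation}\label{eq:pm}
\begin{aligned}
\overline{(\mathcal{D}_k^-)^2\ell}&\ge-\tfrac13\mu^2\|n\|^2+\tfrac23\tilde\mu^2\|\eta\|^2,\\
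\overline{(\mathcal{D}_k^+)^2\ell}&\ge\tfrac35\mu^2\|n\|^2,
\end{aligned}
\end{equation}
with equality when $\eta=0$.

For $r=e_1$ we have $\mu_1^\pm=0$. For $k=2,3$ we have $(\mu_k^\pm)^2=\frac14$, $\kappa_k^-=5$, and $\kappa_k^+=7$, so the coefficient of $\|e_k\times\zeta\|^2$ is $\frac14(\frac3{35}-\frac1{15})=\frac1{210}$. Moreover, $\kappa_1^-=1$ and $\sum_k\mu_k^-(\eta)^2\ge\|\eta\|^2/4$. Hence, on $\|\zeta\|^2+\|\eta\|^2=1$,
\[
\Gamma_0\ge\frac{\|\zeta\|^2}{210}+\frac{\|\eta\|^4}{30}>\frac1{220}.
\]

\emph{Step 4: Conclusion.} As $\ell$ is bounded above, \eqref{eq:growth} gives $\limsup\av{\Gamma}\le o_m$. Combining this with \eqref{eq:H1}, \eqref{eq:r}, and \eqref{eq:pert},
\[
C\liminf_{T\to\infty}\av{\theta}\ge\tfrac1{220}-C\epsilon-o_m .
\]
Choose $\epsilon$, and then $m$, so that the right side exceeds $1/440$. Neither choice depends on the initial conditions.
\end{proof}

\begin{rem}
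If $\lambda_p>0$, all signals in this example are bounded in mean square, by the proof of Lemma \ref{lem:trans}. Such boundedness therefore does not imply forgetting. The noise used is very large relative to the correction. The theorem excludes a guarantee for arbitrary unknown covariance, and makes no prediction for a well-tuned practical IMU.
\end{rem}

\section{Fixed-Gain Navigation Observer}\label{sec:fixed}

\begin{thm}\label{thm:fixed}
Consider \eqref{eq:obs} with \eqref{eq:fixed} under Assumptions \ref{as:1} and \ref{as:2}. Put $K=1+8\amax/\smin$ and
\begin{gather*}
\lambda_1=\frac{\smin}{2}\Big(\frac{\amin^2}{100K^2\amax(\amax+\smax)}\Big)^2,\quad
\lambda_2=\amin-\tfrac32\smax\sqrt\rho,\\
\lambda=\max\{\lambda_1,\lambda_2\}>0,\quad \Lambda=\min\{\amax,4\amax^2/\smin\}.
\end{gather*}
Any two runs with $\Rh(0)\ne\Rh'(0)$ satisfy, a.s.,
\[
-\Lambda\le\liminf_{t\to\infty}\frac{\log\theta}{t}\le\limsup_{t\to\infty}\frac{\log\theta}{t}\le-\lambda .
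\]
Both $\lambda$ and $\Lambda$ equal $\amin^2/(\amin+\smax)$ up to factors bounded above and below in terms of $\rho$ alone. If gravity is known or $k_vk_a>k_g$, the full observer forgets at rate $\min\{\lambda,\lambda_p\}$.
\end{thm}

Expressing a gap between Lyapunov exponents by conditional entropy is an idea from \cite{ledrappier,lessa}, used quantitatively in \cite{drogin}. The link between Lyapunov exponents and Fisher information is due to \cite{bbp}. We use a finite-time version that requires no stationary measure.

\begin{proof}
Write $N=B\Rt$ and $\bar\Sigma=\Tr(\Sigma)\I-\Sigma$. The drift in \eqref{eq:err} is $\Rt(N^\top-N)=B-\Rt B\Rt$, and the It\^o correction is $-\frac12\bar\Sigma\Rt$. By \eqref{eq:id}, a tangent vector $\Rt\sk{\zeta}$ evolves by $\dot\zeta=(N-\Tr(N)\I)\zeta$. Put $\xi=\zeta/\|\zeta\|$, $v=\Rt\xi$, and $\Pi_\xi=\I-\xi\xi^\top$. Then
\begin{gather}
\dot\xi=\Pi_\xi Bv,\qquad dv=\Pi_vB\xi\,dt-\sk{R\mathcal{Q}\circ d\beta_\Omega}v,\label{eq:base}\\
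\tfrac{d}{dt}\log\|\zeta\|=-\phi,\qquad\phi(\Rt,\xi)=\Tr(\Pi_\xi B\Rt).\nonumber
\end{gather}
Note that $|\phi|\le\amax$ and that $(v,\xi)$ is itself a diffusion. For two runs, put $\delta=\sin(\theta/2)$. As shown in the Appendix, the axis $\xi$ of $\Rt^\top\Rt'$ obeys \eqref{eq:base}, and
\begin{equation}\label{eq:delta}
\tfrac{d}{dt}\log\delta=-\tfrac12\big(\phi(\Rt,\xi)+\phi(\Rt',\xi)\big).
\end{equation}

\emph{Step 1: The bounds $\lambda_2$ and $\Lambda$.} Since $\phi\ge\Tr B-U-b_3=\amin-U$, Lemma \ref{lem:occ} and \eqref{eq:delta} give the rate $\lambda_2$.

Let $\Psi$ be the transition matrix of $-\frac12\bar\Sigma$ and put $J(t)=\int_t^\infty\Psi(\tau,t)\,d\tau$. Then $\|J\|\le1/\smin$ and $\dot J=\frac12J\bar\Sigma-\I$. Because $\|\dot\xi\|\le\amax$, the drift of $\Tr(\Pi_\xi BJ\Rt)$ differs from $-\phi$ by at most $4\amax^2/\smin$. The same holds for $\Rt'$. The drift principle, $|\phi|\le\amax$, and \eqref{eq:delta} give the bound $\Lambda$.

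\emph{Step 2: An entropy balance.} Start $(\Rt,\xi)$ at an arbitrary time $t_0$ from the uniform law on $\SO\times\mathbb{S}^2$, independently of the noise. Let $\mean{\cdot}$ denote expectation averaged over $[t_0,t_0+T]$. Let $f$ and $\bar f$ be the densities of $(\Rt,\xi)$ and $(v,\xi)$, both initially equal to $1$. They are smooth and positive. Indeed, they are expected Jacobians of inverse flows, whose spatial derivatives have deterministic bounds on finite intervals because the noise is isometric.

Let $\nabla_i$ be differentiation along $\sk{e_i}\Rt$. The operator $\partial=\sum v_i\nabla_i$ differentiates along the circles $\vartheta\mapsto\Rt\exp(\vartheta\sk{\xi})$, on which $(v,\xi)$ is constant. The average of $f$ over such a circle is $\bar f$, and this averaging commutes with $\nabla$. Hence
\begin{equation}\label{eq:score}
\Ex[\nabla\log f\mid v,\xi]=\nabla\log\bar f .
\end{equation}
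The drift of $(\Rt,\xi)$ has divergence $-2\Tr N+(\Tr N-3\xi^\top Bv)$, and the drift of $(v,\xi)$ has divergence $-4\xi^\top Bv$. With $\|y\|_\Sigma^2=y^\top\Sigma y$, the Fokker--Planck equations give
\begin{align*}
\tfrac{d}{dt}\Ex\log f&=\Ex[\Tr N+3\xi^\top Bv]-\tfrac12\Ex\|\nabla\log f\|_\Sigma^2,\\
\tfrac{d}{dt}\Ex\log\bar f&=\Ex[4\xi^\top Bv]-\tfrac12\Ex\|\nabla\log\bar f\|_\Sigma^2 .
\end{align*}
By \eqref{eq:score}, their difference is $\Ex\phi-\frac12\Ex\|\nabla\log(f/\bar f)\|_\Sigma^2$. Both $\Ex\log(f/\bar f)$ and $\Ex\log\bar f$ start at zero and are nonnegative. Since $\partial\bar f=0$, we obtain, with $\mathcal{I}=\mean{(\partial\log f)^2}$,
\begin{equation}\label{eq:fisher}
\mean{\phi}\ge\tfrac12\smin\,\mathcal{I},\qquad \mean{\|\nabla\log\bar f\|^2}\le K-1 .
\end{equation}

\emph{Step 3: A lower bound on $\mathcal{I}$.} Integration by parts gives $|\mean{\partial\varphi}|\le\sqrt{\mathcal{I}}\sup|\varphi|$ for smooth $\varphi$. Put $\chi=\partial\phi$. In a positively oriented orthonormal basis with third vector $\xi$, we have $\phi=N_{11}+N_{22}$ and $\chi=N_{12}-N_{21}$. Along the drift, $\Tr N$ has derivative $\sum_{i<j}(N_{ij}-N_{ji})^2$, and $\xi^\top Bv$ has derivative $\sum_{i\le2}(N_{i3}^2+N_{3i}^2)$. The It\^o drift of $\phi$ is therefore $\chi^2+\psi$, where
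\[
\psi=-2\xi^\top B\Rt\Pi_\xi Bv-\tfrac12\Tr(B\bar\Sigma\Rt\Pi_\xi).
\]
For fixed $(v,\xi)$, both $\phi$ and $\psi$ are linear in $\Rt\Pi_\xi$, and hence are combinations of $\cos\vartheta$ and $\sin\vartheta$. It follows that $\psi=-\partial(\partial\psi)$ with $|\partial\psi|\le\amax(2\amax+\smax)$, and $\chi^2-\phi^2=\partial(\phi\chi)$ with $|\phi\chi|\le\amax^2/2$. Since $|\mean{\chi^2+\psi}|\le2\amax/T$,
\begin{equation}\label{eq:up}
\mean{\phi^2+\chi^2}\le5\amax(\amax+\smax)\sqrt{\mathcal{I}}+4\amax/T .
\end{equation}

To bound the left side from below, take a singular value decomposition $\Pi_\xi B=\tau_1o_1n_1^\top+\tau_2o_2n_2^\top$, where $(o_1,o_2,\xi)$ and $(n_1,n_2,n_3)$ are positively oriented orthonormal frames depending only on $\xi$. Here $\tau_1\ge\tau_2\ge0$, and $\tau_1\ge b_2\ge\amin/2$ by interlacing. Put $\upsilon_i=n_i^\top v$. The block $(N_{ij})_{i,j\le2}=(\tau_in_i^\top\Rt o_j)$ has squared Frobenius norm $\sum_{i\le2}\tau_i^2(1-\upsilon_i^2)$ and determinant $\tau_1\tau_2\upsilon_3$. Adding twice the determinant to the squared norm gives
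\[
\phi^2+\chi^2=(\tau_1\upsilon_3+\tau_2)^2+(\tau_1^2-\tau_2^2)\upsilon_2^2\ge\tfrac14\amin^2y^2,
\]
where $y=\upsilon_3+\tau_2/\tau_1$.

By the spherical isoperimetric inequality, a subset of $\mathbb{S}^2$ of measure $\mu$ has normalized perimeter at least $\sqrt{\mu(1-\mu)}$. The coarea formula and Minkowski's inequality then give $\|p-1\|_2\le\|\nabla p\|_1$ for a smooth positive density $p$. Thus $\|p\|_2^2\le1+\int\|\nabla p\|^2/p$. Apply this to the conditional density of $v$ given $\xi$. The band $\{|y|<\eta\}$ has measure at most $\eta$, so Cauchy--Schwarz and \eqref{eq:fisher} give $\mean{\mathbf 1_{|y|<\eta}}\le\sqrt{K\eta}$. Hence
\[
\mean{y^2}\ge\int_0^{1/K}2\eta\big(1-\sqrt{K\eta}\big)d\eta=\frac1{5K^2}.
\]
Together with \eqref{eq:up} and \eqref{eq:fisher}, this proves
\begin{equation}\label{eq:phi}
\mean{\phi}\ge\lambda_1-C/T .
\end{equation}
Here and in Step 4, $C$ is independent of $t_0$ and $T$.

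\emph{Step 4: Every pair of runs.} Let $\Phi$ be the transition matrix of the linear equation \eqref{eq:lin} over $[t_0,t_0+T]$, with $T\ge1$. Let $\varsigma_1\ge\varsigma_2$ be its two largest singular values, with right singular vectors $z_1,z_2$. By the Appendix, $(\Rt,\xi)$ corresponds to an orthonormal pair $(z,z^\perp)$, and
\[
e^{-\int\phi\,dt}=\frac{\|\Phi z\wedge\Phi z^\perp\|}{\|\Phi z\|^2}\ge\frac{\varsigma_2}{\varsigma_1}\,|\langle z\wedge z^\perp,z_1\wedge z_2\rangle| .
\]
For a uniform pair, the logarithm of the last factor has a finite mean that does not depend on $\Phi$. So \eqref{eq:phi} gives $\Ex\log(\varsigma_2/\varsigma_1)\le-\lambda_1T+C$.

Next, $\Ex\log(\varsigma_1/\|\Phi z\|)\le C$ for every fixed unit vector $z$. To see this, write $\Phi=\Phi_2\Phi_1$, where $\Phi_1$ covers the first unit of time and has condition number at most $e^{\amax}$. Then $\varsigma_1/\|\Phi z\|\le e^{\amax}/|z_*^\top\hat z|$, where $\hat z=\Phi_1z/\|\Phi_1z\|$ and $z_*$ is a top right singular vector of $\Phi_2$, independent of $\hat z$. Without the drift, the generator of \eqref{eq:err} is the sum of $\smin/2$ times the Laplacian and another diffusion generator, and the two commute. The attitude after unit time then has density bounded by the maximum of the heat kernel, so $\Ex\log^2|z_*^\top\hat z|\le C$. Restoring the bounded drift introduces a Girsanov density with bounded second moment. Cauchy--Schwarz proves the claim.

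For two runs with unit quaternions $z,z'$ at time $t_0$,
\[
\frac{\delta(t_0+T)}{\delta(t_0)}\le\frac{\varsigma_2}{\varsigma_1}\cdot\frac{\varsigma_1}{\|\Phi z\|}\cdot\frac{\varsigma_1}{\|\Phi z'\|}.
\]
The increments of $\log\delta$ over consecutive intervals of length $T$ thus have conditional mean at most $-\lambda_1T+C$, and they are bounded by $\amax T$. The strong law for martingale differences gives $\limsup t^{-1}\log\delta\le-\lambda_1+C/T$. Let $T\to\infty$ through the integers.

\emph{Step 5: Order of the rate.} If $\smax\sqrt\rho\le\amin/3$, then $\lambda_2\ge\amin/2$. Otherwise $K\le1+24\rho^{3/2}$, and $\lambda_1\ge c(\rho)\amin^2/\smax$ for some $c(\rho)>0$. Finally, $\lambda\le\Lambda\le\min\{\rho\amin,4\rho^2\amin^2/\smax\}$. The statement about the full observer is Lemma \ref{lem:trans}.
\end{proof}

\section{Closed-Form Results}\label{sec:closed}

This section gives the exact rate in the isotropic case, and the exact amount of gain anisotropy that strong noise tolerates locally.

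\begin{prop}
In Theorem \ref{thm:fixed}, let $M=m\I$ and $\mathcal{Q}^2=\sigma\I$. Put $\alpha=k_wm$ and $\kappa=2\alpha/\sigma$. Then $t^{-1}\log\theta\to-\lambda_*$ a.s., where
\[
\lambda_*=\frac\alpha2\Big(\frac{2I_1(\kappa)}{\kappa(I_0(\kappa)-I_1(\kappa))}-1-\coth\kappa+\frac1\kappa\Big)
\]
and $I_0,I_1$ are modified Bessel functions.
\end{prop}

\begin{proof}
With $c=\xi^\top v$, equation \eqref{eq:delta} reads $\frac{d}{dt}\log\delta=\frac\alpha2(c-\frac12\Tr\Rt-\frac12\Tr\Rt')$. The error is an ergodic gradient diffusion with invariant density proportional to $\exp(\alpha\Tr\Rt/\sigma)$. Its rotation angle $\vartheta$ has density proportional to $e^{\kappa\cos\vartheta}(1-\cos\vartheta)$. So $\Tr\Rt=1+2\cos\vartheta$ has mean $1+2\frac{d}{d\kappa}\log(I_0-I_1)$.

By \eqref{eq:base}, $c$ has generator $\frac\sigma2\partial_c(1-c^2)\partial_c+\alpha(1-c^2)\partial_c$. This is the generator of the height of a nondegenerate gradient diffusion on $\mathbb{S}^2$. Hence $c$ is ergodic from every initial value, with density proportional to $e^{\kappa c}$ and mean $\coth\kappa-1/\kappa$. The identities $dI_0/d\kappa=I_1$ and $dI_1/d\kappa=I_0-I_1/\kappa$ finish the proof.
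\end{proof}

For $\sigma/\alpha=0.2,\,0.5,\,1,\,2$, the formula gives $\lambda_*/\alpha\approx0.90,\,0.71,\,0.39,\,0.15$. As $\sigma\to\infty$, $\lambda_*\sim\alpha^2/(6\sigma)$.

\begin{prop}
Let $R\equiv\I$, $\mathcal{Q}^2=\nu\diag(c)$, and $w_\Omega=-2\Rh\diag(r)u$, where $c$ and $r$ are constant positive vectors. Under Assumption \ref{as:1}, if
\[
\frac{\max_ir_i}{\min_ir_i}\le\frac{7+3\sqrt5}{2}\approx6.85,
\]
then for all sufficiently large $\nu$ every infinitesimal attitude perturbation decays exponentially a.s. For every larger ratio there are $r,c,M$ for which every nonzero one grows exponentially a.s.\ for all sufficiently large $\nu$.
\end{prop}

\begin{proof}
In the notation of Theorem \ref{thm:fail}, the correction is $\sum\mu_k^\pm(r)S_k^\pm Me_k$. Apply \eqref{eq:avg} twice to the linearized flow, with $\gamma=0$ and $\eta=0$. The equality case of \eqref{eq:pm} holds for any vector $e$, in particular for $Me_k$. This gives $T^{-1}\log\|\zeta(T)\|=\nu^{-1}\av{\Gamma_0}+O(\nu^{-2})+o_T$, where
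\[
\Gamma_0=\sum_k\|Me_k\times\xi\|^2\Big(\tfrac{3(r_i-r_j)^2}{10(c_i+c_j+4c_k)}-\tfrac{(r_i+r_j)^2}{6(c_i+c_j)}\Big)
\]
and $\xi=\zeta/\|\zeta\|$. The ratio condition says that $9(r_i-r_j)^2\le5(r_i+r_j)^2$ for all $i,j$. All three brackets are then negative, and $\max_\xi\Gamma_0<0$ because $M$ has rank at least two. For a larger ratio take $r=(r_1,1,1)$, $M=\diag(0,1,1)$, and $c=(c_1,1,1)$ with $c_1$ large. The term $k=1$ vanishes and the other two brackets are positive, so $\min_\xi\Gamma_0>0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Pathwise forgetting separates navigation observers that mean-square boundedness cannot tell apart. Under the stated assumptions and the translational gain condition, the adaptive observer forgets its initialization when the noise is weak, but no tuning guarantees this for all landmarks and covariances. A constant scalar attitude gain does guarantee it, without knowledge of the covariance. The behavior of the adaptive observer at intermediate noise levels remains open, as do the effects of landmark noise and of feeding the estimate back into the motion.

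\section*{Appendix}
\begin{center}\textbf{Quaternion Form of the Error}\end{center}

Let $z=(q_0,q)\in\mathbb{S}^3$ represent $\Rt=\I+2q_0\sk{q}+2\sk{q}^2$. Direct substitution gives $k_wq^\top\Ups(M\Rt)=q_0U$ and
\begin{equation}\label{eq:Uq}
U=2q^\top(\Tr(B)\I-B)q\in\big[2\amin\|q\|^2,\,2\amax\|q\|^2\big].
\end{equation}
For $w_\Omega$ as in Lemma \ref{lem:occ}, the It\^o form of \eqref{eq:err} yields
\begin{align}
dq_0={}&\big(\tfrac12\varkappa Uq_0-\tfrac18\Tr(\Sigma)q_0-\tfrac12q^\top w_1\big)dt\nonumber\\
&+\tfrac12q^\top R\mathcal{Q}\,d\beta_\Omega .\label{eq:q0}
\end{align}

Let $A$ be block diagonal with blocks $\frac12\Tr B$ and $B-\frac12\Tr(B)\I$. Then $z^\top Az=\frac12\Tr(B\Rt)$, and the extreme eigenvalues of $A$ differ by $\amax$. For \eqref{eq:fixed}, the drift of $\Rt$ is the gradient of $\Tr(B\Rt)$. It lifts to Oja's flow $\dot z=Az-(z^\top Az)z$ \cite{oja}; see \cite{berkane} for related explicit solutions without noise. With $\odot$ the quaternion product, every run is therefore the normalization of a solution of the linear equation
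\begin{equation}\label{eq:lin}
dz=Az\,dt-\tfrac12(0,R\mathcal{Q}\circ d\beta_\Omega)\odot z,
\end{equation}
whose noise term is antisymmetric.

The direction $\Rt\sk{\xi}$ corresponds to $z^\perp=z\odot(0,\xi)$, a quaternion of $\Rt(2\xi\xi^\top-\I)$. So the trace of $A$ on the plane spanned by $z$ and $z^\perp$ is $\xi^\top B\Rt\xi$. If two solutions $z,z'$ of \eqref{eq:lin} span this plane, then $\xi$ is the axis of $\Rt^\top\Rt'$. Since \eqref{eq:lin} transports planes, this axis follows the linearized flow \eqref{eq:base}. Moreover,
\[
\tfrac{d}{dt}\log\|z\|=\tfrac12\Tr(B\Rt),\quad\tfrac{d}{dt}\log\|z\wedge z'\|=\xi^\top B\Rt\xi .
\]
As $\delta=\|z\wedge z'\|/(\|z\|\|z'\|)$ and $\Rt'\xi=\Rt\xi$, these identities give \eqref{eq:delta} and the formula for $e^{-\int\phi\,dt}$.

\end{document}
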